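# The Exact Price of Cost Manipulation in Reinforcement Learning for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harm falsified cost signals can do to the best possible Linear-Quadratic-Gaussian (LQG) learner. The plant and the cost are unknown. The attacker sees each control and alters the $T$ cost signals by at most $C$ in total. For a known budget $C=T^\beta$ with $1/2<\beta<1$, we prove that the minimax regret is
$$(1+o(1))\,\frac{C}{\chi_*}\sqrt{\frac{\log(T/C)}{8}},$$
where $\chi_*$ is the value of an explicit probing design problem. We have $\chi_*=1$ for every single-input plant, and $\chi_*$ is within absolute constants of $m^{-1/2}$ for $m$ inputs.

For an unknown budget, we characterize all attainable regret-versus-budget curves above the level $\sqrt T$, up to constant factors, by one integral inequality of waterbed type. In particular, regret $O(\sqrt T+C^{4/3})$ is attainable for all budgets at once, and the exponent $4/3$ cannot be lowered.

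## I. Introduction

A controller based on reinforcement learning (RL) learns its objective from cost signals, and these signals can be falsified. Huang and Zhu [1] showed that a small falsification leads a batch learner and an adaptive dynamic programming learner to a policy chosen by the attacker. They asked how much falsification an attack needs, and named defense as a subject for future work. Since their two learners take no precautions, it remained open how much of the vulnerability belongs to LQG control itself.

We answer this by finding the asymptotic value of the game between the learner and the attacker. Certain changes of the cost parameters vanish along the controller being run and yet move the optimal controller. The attacker pays for such a lie only when the learner probes. Probing of amplitude $\sigma$ costs the learner about $\sigma^2$ per step, and makes a lie of size $\epsilon$ cost about $\sigma\epsilon$ per step. A learner that spends $e$ on probing each time the elapsed time doubles can therefore be made to lose about $C^2/e$. The attacker may strike at any of about $\log(T/C)$ time scales, and balancing the two losses gives $C\sqrt{\log(T/C)}$.

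Theorem 1 establishes this rate with its leading constant. The optimal learner audits any abrupt change in the reported cost. It also estimates how much the attacker has already spent, and reduces its probing accordingly. Theorem 2 describes what is possible when the budget is unknown.

**Related works:** Cost poisoning of specific LQ learners is studied in [1], [2], and attacks on the stored data of an adaptive LQ controller in [3]. The targets that can be taught with a sublinear budget are characterized for linear bandits in [4] and for linear MDPs in [5]. Our attack shares with these two papers the idea of leaving the cost unchanged along the target policy. This is a counterpart for costs of the closed-loop identifiability problem in adaptive control [6].

For linear bandits with a known budget, regret is additive in $C$ up to logarithmic and dimension factors [7]–[9]. With an unknown budget, an attack comparable to the clean regret forces linear regret [7], [10]. We use the simulation argument behind those lower bounds.

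The closest work is that of Cheng et al. [11] on strongly concave bandits and dueling bandits. They prove a lower bound of order $\max\{\sqrt T,C\}$ and match it up to logarithms when the corruption decays at a prescribed rate. They also show that clean regret $T^a$ permits a linear-regret attack of budget $T^{(1+a)/2}$, and give algorithms that trade efficiency for robustness. They leave the optimal regret under arbitrary corruption open. We know of no earlier result, for LQ control or for strongly concave bandits, that identifies the logarithmic factor, the leading constant, or the set of attainable curves.

Our first learner builds on dithered certainty equivalence [12], [13], with a fallback controller as in [14].

**Notation:** A prime denotes the transpose, $\mathbb S^m$ is the space of symmetric matrices, $\|z\|_H^2=z'Hz$, and $z_+=\max\{z,0\}$. The norm of a policy or a cost is the norm of its coefficients. The letter $\kappa$ denotes positive constants that depend only on the problem class, and $a\lesssim b$ means $a\le\kappa b$. The symbol $\tilde O$ hides powers of $\log T$.

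**Organization of the paper:** Section II gives the model and Section III the results. Section IV proves the lower bounds. Sections V and VI construct the two learners. Three supporting proofs are in the Appendix.

## II. LQG Learning with Falsified Costs: Preliminaries and Background

Consider the plant and stage cost
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c(x,u)=x'Dx+d'x+r+u'Eu,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0=0$, $u_0=0$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. Any known nonsingular noise covariance reduces to this case by a change of coordinates. Write $\theta=(A,B,c)$.

For a discount factor $\gamma\in(0,1]$, the optimal policy is $\pi_\theta(x)=K_\theta x+k_\theta$, where
$$H_\theta=E+\gamma B'PB,\qquad K_\theta=-\gamma H_\theta^{-1}B'PA,\qquad k_\theta=-\tfrac{\gamma}{2}H_\theta^{-1}B'h,$$
and $P\succ0$ and $h$ solve
$$P=D+\gamma A'PA-K_\theta'H_\theta K_\theta,\qquad h=d+\gamma(A+BK_\theta)'h.$$
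The case $\gamma=1$ is average-cost control.

**Assumption 1.** The learner knows that $\theta\in\Theta=\mathcal P\times\mathcal Q$, where:

1. $\mathcal P$ is a compact set of controllable pairs with $A$ invertible and $B$ of full column rank, all stabilized by a known gain $K_0$.
2. $\mathcal Q$ is a compact convex set of costs with nonempty interior, on which $D\succ0$ and $E\succ0$.
3. $A+BK_\theta$ is Schur stable for every $\theta\in\Theta$. This is automatic when $\gamma=1$.

The rank conditions are those of [1, Theorem 3]. They imply that $K_\theta$ has rank $m$. The set $\mathcal P$ may be a single point.

At time $t=1,\dots,T$, the learner observes $x_t$, chooses $u_t$ (possibly at random), and receives
$$y_t=c(x_t,u_t)+\xi_t+a_t .$$
The noises $\xi_t$ are independent centered Gaussians with a common variance in $[0,1]$. The attacker chooses $a_t$ knowing $\theta$, the learner's algorithm, and the history including $u_t$ and $\xi_t$. It has *budget* $C$ if $\sum_t|a_t|\le C$ almost surely.

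The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\|u_t-\pi_\theta(x_t)\|_{H_\theta}^2 .$$
Each term equals $Q^*(x_t,u_t)-\min_uQ^*(x_t,u)$ for the true optimal $Q$-function. For $\gamma=1$, the regret is the expected excess cost over $\pi_\theta$ when the final state is charged its relative value.

**Definition 1.** The *curve* $F(C)$ of a learner is its worst-case regret over $\theta\in\Theta$ and attacks of budget $C$. The *minimax regret* $\mathcal R(T,C)$ is the infimum of $F(C)$ over learners.

## III. Fundamental Limits of Cost Manipulation

### A. Silent Falsifications

Fix $\theta$ and write $H=H_\theta$. For $S\in\mathbb S^m$, define
$$\Delta_S(x,u)=u'Su-\pi_\theta(x)'S\pi_\theta(x).$$
Adding $\Delta_S$ to $c$ is a change of $(D,E,d,r)$ that cannot be seen while $u=\pi_\theta(x)$. It nevertheless moves the optimum.

**Lemma 1.** The map $\theta\mapsto(\pi_\theta,H_\theta)$ is smooth near $\Theta$. Uniformly on $\Theta$, as $S\to0$,
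$$\pi_{(A,B,c+\Delta_S)}=\pi_\theta-H^{-1}S\pi_\theta+O(\|S\|^2).$$

The proof is in Appendix A. Let $x$ have the stationary law under $\pi_\theta$, and put $v=\pi_\theta(x)$. To leading order, the lie $S$ causes a regret per step of
$$\|S\|_\theta^2:=\mathbb E[v'SH^{-1}Sv].$$
This defines a norm, because $v$ has nonsingular covariance. Under a small probe $u=v+\delta$, the lie costs about $2|\delta'Sv|$. We therefore define the *probing efficiency*
$$\chi(\theta)=\sup_{\mathbb E\|\delta\|_H^2\le1}\ \min_{\|S\|_\theta=1}\mathbb E|\delta'Sv|,\qquad \chi_*=\inf_{\theta\in\Theta}\chi(\theta).$$
The supremum is over random vectors $\delta$ jointly distributed with $x$.

**Proposition 1.**

(a) For a probability measure $\nu$ on $\{S:\|S\|_\theta=1\}$, let
$$\phi_\nu(x)=\max_{\|\delta\|_H=1}\int|\delta'S\pi_\theta(x)|\,\nu(dS).$$
Then $\chi(\theta)^2=\min_\nu\mathbb E\,\phi_\nu(x)^2$.

(b) The function $\chi$ is continuous. For each $\eta>0$ there is a finite family of smooth, compactly supported functions $f(x,\omega)$ with the following property. For every $\theta\in\Theta$, some member satisfies
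$$\min_{\|S\|_\theta=1}\mathbb E|f'Sv|>(1-\eta)\chi_*\,(\mathbb E\|f\|_H^2)^{1/2},$$
where $\omega$ is uniform on $[0,1]$ and independent of $x$.

(c) If $m=1$, then $\chi(\theta)=1$. In general, $0.46/\sqrt m\le\chi(\theta)\le\sqrt{2/m}$.

The proof is in Appendix B.

### B. The Value of the Game

**Theorem 1.** Fix $\beta\in(1/2,1)$ and let $C=T^\beta$. As $T\to\infty$,
$$\mathcal R(T,C)=(1+o(1))\,\frac{C}{\chi_*}\sqrt{\frac{\log(T/C)}8}.$$

**Remark 1.** The coefficient of $C\sqrt{\log(T/C)}$ is $1/\sqrt8$ for every single-input problem. It always lies between $0.25\sqrt m$ and $0.77\sqrt m$, whatever the state dimension, the stability margins, or the conditioning of the cost. The lower bound holds even for a known plant and noiseless cost signals.

### C. The Attainable Curves

For a positive function $F$ of the budget, define
$$\psi_F(s)=\sup\Big\{\frac{C^2}{F(C)}:F(C)\le s\Big\},\qquad W_F(\tau)=\int_1^\tau\psi_F(s)\,\frac{ds}{s},$$
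with $\sup\emptyset=0$ and $W_F(\tau)=0$ for $\tau\le1$.

**Theorem 2.** There is $\alpha\in(0,1)$, depending only on the problem class, such that the following hold.

(a) The curve of every learner satisfies $W_F(\alpha T)\lesssim F(0)$.

(b) For every $G:[0,\infty)\to[1,\infty]$, there is a learner that knows neither $T$ nor $C$ and satisfies
$$F(C)\lesssim\sqrt T+W_G(\alpha T)+G(C)\qquad\text{for all }T\text{ and }C.$$

Thus, for nondecreasing curves with $F(0)\ge\sqrt T$, the inequality in (a) is the only obstruction, up to constants. As with Bode's integral, protection at one scale uses up an allowance shared by all scales. Here the allowance is the regret without attack. The term $\sqrt T$ is in general unavoidable for unknown plants [13].

**Corollary 1.** Fix $a\in[1/2,1)$ and $p\ge1$. The guarantee $F(C)=O(T^a+C^p)$ for all $T$ and $C$ is attainable if and only if $p\ge2/(1+a)$.

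*Proof.* For $G(C)=\max\{1,C^{2/(1+a)}\}$ we have $\psi_G(s)=s^a$ on $[1,\infty)$, so (b) gives sufficiency. Conversely, the guarantee gives $F(C)\le\alpha T/2$ for large $T$ and some $C$ of order $T^{1/p}$. Then $\psi_F$ is at least of order $T^{2/p-1}$ on $[\alpha T/2,\alpha T]$, and (a) forces $2/p-1\le a$. ∎

**Corollary 2.** For large $T$, $\mathcal R(T,C)$ has order $g:=C\sqrt{1+\log(T/C)}$ uniformly over $\sqrt T\le C\le T$.

*Proof.* For the upper bound, apply (b) with $G=g$ on $[0,C]$ and $G=\infty$ elsewhere. For the lower bound, if $F(C)\ge\alpha\sqrt{CT}/3$ we are done, since $\sqrt{CT}\ge g$. Otherwise $\psi_F\ge C^2/F(C)$ on $[\alpha\sqrt{CT}/3,\alpha T]$, and (a) gives $g^2/F(C)\lesssim F(0)\le F(C)$. ∎

## IV. Deceiving an Arbitrary Learner

### A. The Attacker

Fix a learner, and fix $\theta$ with $c$ in the interior of $\mathcal Q$. The *reference run* is the run on $\theta$ with no attack. Throughout this section, $x_t$ and $u_t$ belong to that run.

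Suppose the true cost is $c+\epsilon\Delta_S$, where $\|S\|_\theta=1$ and $|\epsilon|$ is small. The attacker subtracts $\epsilon\Delta_S$ from each cost signal until doing so would exceed its budget, and then stops. Couple the attacked run to the reference run through the same randomness. The two have the same state and control at every time $t$ for which
$$|\epsilon|\sum_{s<t}|\Delta_S(x_s,u_s)|\le C. \tag{1}$$

Let $\bar x_t$ be the trajectory of $\pi_\theta$ under the same noise, and put
$$\delta_t=u_t-\pi_\theta(x_t),\qquad X_\tau=\sum_{t\le\tau}\|\delta_t\|_H^2,\qquad J_\tau^S=2\sum_{t\le\tau}|\delta_t'S\pi_\theta(\bar x_t)|.$$
Stability gives $\sum_{t\le\tau}\|x_t-\bar x_t\|^2\lesssim X_\tau$. Since $\Delta_S(x_t,u_t)=2\delta_t'S\pi_\theta(x_t)+\delta_t'S\delta_t$, it follows that
$$\sum_{t\le\tau}|\Delta_S(x_t,u_t)|\le J_\tau^S+\kappa X_T. \tag{2}$$
Note also that $\mathbb EX_T\le F(0)$.

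### B. Proof of Theorem 2(a)

Assume $R:=F(0)<\infty$, fix $S$, and let $s_t=(\mathbb E\|\delta_t\|_H^2)^{1/2}$. By (2) and Cauchy–Schwarz,
$$\mathbb E\sum_{t\le\tau}|\Delta_S(x_t,u_t)|\le M_\tau:=\kappa\Big(R+\sum_{t\le\tau}s_t\Big).$$
Take $\epsilon=\min\{\epsilon_1,C/(2M_\tau)\}$ for a small constant $\epsilon_1$. By Markov's inequality, (1) holds for all $t\le\tau$ with probability at least $1/2$.

Let $\pi_\epsilon$ be the true optimal policy. By Lemma 1 and the rank of $K_\theta$, the gain of $\pi_\epsilon-\pi_\theta$ has norm $\gtrsim\epsilon$. Given the past, $x_t$ is Gaussian with covariance $I$. Hence $\|(\pi_\epsilon-\pi_\theta)(x_t)\|\gtrsim\epsilon$ with probability at least $3/4$. For each $t\le\tau$, both events hold with probability at least $1/4$. Also,
$$\|u_t-\pi_\epsilon(x_t)\|^2\ge\tfrac12\|(\pi_\epsilon-\pi_\theta)(x_t)\|^2-\|\delta_t\|^2.$$
Therefore $F(C)+R\gtrsim\epsilon^2\tau$. Since $R\le F(C)$, there is $\alpha\in(0,1)$ such that
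$$F(C)\ge2\alpha\tau\min\{1,C^2/M_\tau^2\}\qquad\text{for all }C\text{ and all }\tau\le T.$$

For $1\le s\le\alpha T$, take $\tau=\lceil s/\alpha\rceil\ge2$. The last bound gives $\psi_F(s)\lesssim M_\tau^2/\tau$. Moreover, $\psi_F(s)=0$ for $s<R$. Hence
$$W_F(\alpha T)\lesssim\sum_{\tau\ge\max\{R,1\}}\frac{R^2}{\tau^2}+\sum_{\tau\le T}\Big(\frac1\tau\sum_{t\le\tau}s_t\Big)^2.$$
The first sum is at most $2R$. By Hardy's inequality [15], the second is at most $4\sum_t s_t^2\le4R$. ∎

### C. Proof of the Lower Bound in Theorem 1

Put $L=\log(T/C)$ and $\chi=\chi(\theta)$. Let $\nu$ attain the minimum in Proposition 1(a), and write $\phi_t=\phi_\nu(\bar x_t)$. We may assume $F(C)\le CL$. Fix a small $\eta>0$ and set
$$\bar C=(1-\eta)C,\qquad\epsilon_0=\exp\big(-(\tfrac12-\eta)L\big),\qquad\Lambda=(\tfrac12-2\eta)L.$$
Draw the true cost as $c\pm\epsilon\Delta_S$. The sign is fair, $S\sim\nu$, and $\epsilon=\epsilon_0\exp(Z)$ with $\mathbb P(Z\le z)=\sqrt{z/\Lambda}$ on $[0,\Lambda]$. These draws are independent of each other and of the reference run. Note that $\epsilon\le\exp(-\eta L)$.

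*Step 1: reduction to a pathwise problem.* By Markov's inequality and the ergodic theorem, the reference run has the following two properties with probability $1-o(1)$.

- The last term in (2) satisfies $\kappa X_T\exp(-\eta L)\le\eta C$.
- Uniformly over $\tau\ge\sqrt T$, the averages of $\bar x_t$, $\bar x_t\bar x_t'$ and $\phi_t^2$ over $t\le\tau$ are within $o(1)$ of their stationary means.

Fix such a run. By (1) and (2), the attacked run agrees with it, for either sign, up to
$$\tau=\max\{t\le T:\epsilon J^S_{t-1}\le\bar C\}.$$
By Lemma 1, the deviation of $u_t$ from the true optimal control is
$$\delta_t\pm\epsilon H^{-1}S\pi_\theta(\bar x_t)+\varrho_t,\qquad\|\varrho_t\|\lesssim\epsilon\|x_t-\bar x_t\|+\epsilon^2(1+\|\bar x_t\|),$$
and the true regret weight is $H+O(\epsilon)$.

Apply $\|z+\varrho\|_H^2\ge(1-\epsilon)\|z\|_H^2-\epsilon^{-1}\|\varrho\|_H^2$ and average over the sign, which removes the cross term. The regret up to $\tau$ is then at least $(1-o(1))(X_\tau+\epsilon^2\tau)-O(\sqrt T)$. The stationary mean of $\phi_t^2$ is $\chi^2$. So the regret averaged over the whole prior is at least $(1-o(1))Y-O(\sqrt T)$, where
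$$Y=\sum_{t=1}^T\Big[\|\delta_t\|_H^2\int p(J^S_{t-1})\,d\nu+\frac{\phi_t^2}{\chi^2}\int q(J^S_{t-1})\,d\nu\Big].$$
Here $p(J)=\mathbb P(\epsilon J\le\bar C)$ and $q(J)=\mathbb E[\epsilon^2\mathbf 1\{\epsilon J\le\bar C\}]$. Both are nonincreasing.

*Step 2: averaging over directions.* Put $J_t=\int J_t^S\,d\nu$. By the definition of $\phi_\nu$,
$$0\le J_t-J_{t-1}\le2\|\delta_t\|_H\,\phi_t. \tag{3}$$
Let $\mathcal J$ be the interval of those $J$ for which $z:=\log(\bar C/(\epsilon_0J))$ lies in $[\eta\Lambda,\Lambda-1]$. We claim that, uniformly over $J\in\mathcal J$ with $J\ge J_{t-1}$,
$$\int p(J^S_{t-1})\,d\nu\ge(1-o(1))\sqrt{\frac z\Lambda},\qquad\int q(J^S_{t-1})\,d\nu\ge(1-o(1))\,q_0, \tag{4}$$
where $q_0=(\bar C/J)^2/(4\sqrt{z\Lambda})$.

For the first bound, $J^S_{t-1}\le LJ$ with $\nu$-probability at least $1-1/L$, and $p(LJ)=\sqrt{(z-\log L)/\Lambda}$.

For the second, uniformly over $\lambda\in[1/2,3/2]$,
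$$q(\lambda J)=\epsilon_0^2\int_0^{z-\log\lambda}\frac{\exp(2s)}{2\sqrt{s\Lambda}}\,ds=(1+o(1))\,\lambda^{-2}q_0.$$
Since $\lambda^{-2}\ge3-2\lambda$, and $q$ is nonnegative and nonincreasing, we get $q(\lambda J)\ge(1-o(1))(3-2\lambda)q_0$ for every $\lambda\ge0$. Now take $\lambda=J^S_{t-1}/J$, whose $\nu$-mean is at most one. This proves (4).

*Step 3: summing over time.* Suppose first that $J_T<\max\mathcal J$. Then (4) applies at all times with $J=\max\mathcal J$, and
$$Y\gtrsim T\epsilon_0^2/\Lambda=C\exp(2\eta L)/\Lambda.$$
This exceeds $CL$ for large $T$.

Otherwise, the intervals $[J_{t-1},J_t]$ cover $\mathcal J$. By the arithmetic–geometric mean inequality, (3) and (4), the $t$-th term of $Y$ is at least
$$(1-o(1))\,\frac{\bar C}{2\chi\sqrt\Lambda}\cdot\frac{J_t-J_{t-1}}{J}\qquad\text{for every }J\in[J_{t-1},J_t]\cap\mathcal J.$$
Summing over $t$,
$$Y\ge(1-o(1))\frac{\bar C}{2\chi\sqrt\Lambda}\int_{\mathcal J}\frac{dJ}{J}=(1-o(1))(1-\eta)^2\,\frac{C\sqrt{(1/2-2\eta)L}}{2\chi}.$$

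The worst-case regret $F(C)$ is at least its average over the prior. Let $T\to\infty$ and then $\eta\to0$. Finally, interior costs are dense in $\mathcal Q$ and $\chi$ is continuous, so $\chi(\theta)$ can be taken arbitrarily close to $\chi_*$. ∎

## V. Defending Against an Unknown Budget

### A. The Epoch Learner

The learner is given probing energies $e_j\in[2^{j/2},2^j]$, a large constant $M$, and any initial estimate $\theta_0\in\Theta$.

**Algorithm 1.** In epoch $j=0,1,\dots$, let $N=2^j$ and $\sigma=\sqrt{e_j/N}$.

1. Call a time $t\in[N,2N)$ *normal* if $\sum_{s=N-1}^{t-1}\|x_s\|^2\le MN$, and *safe* otherwise.
2. Draw $\omega_t$ uniformly from $[-1,1]^m$. Apply $u_t=\pi(x_t)+\sigma\omega_t$, where $\pi=\pi_{\theta_j}$ at normal times and $\pi(x)=K_0x$ at safe times.
3. Let $\zeta_t$ be the vector of monomials of degree at most two in $(x_t,\omega_t)$, multiplied by $\mathbf 1\{\|x_t\|\le1\}$. At the end of the epoch, select the mode whose Gram matrix $\sum\zeta_t\zeta_t'$ has the larger least eigenvalue. Regress $x_{t+1}$ and $y_t$ on $\zeta_t$ over the times of that mode.
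4. Choose the plant in $\mathcal P$ and the cost in $\mathcal Q$ for which the polynomials $Ax+B(\pi(x)+\sigma\omega)$ and $c(x,\pi(x)+\sigma\omega)$ are closest to the two fits. Call the result $\theta_{j+1}$.

Let $C_j$ be the total falsification in epoch $j$.

**Lemma 2.** For a suitable $M$, every run satisfies
$$\sum_{t\le2N}\|x_t\|^2\lesssim N+\sum_{t<2N}\|w_t\|^2. \tag{5}$$
There are random variables $Z_j\ge0$ with $\mathbb P(Z_j>s\sqrt N)\le\kappa\exp(-s^2/\kappa)$ such that, outside an event of probability $\kappa\exp(-\sqrt N/\kappa)$:

(a) All times of epoch $j$ are normal, $\sum_{t\le2N}\|x_t\|^2\lesssim N$, and $\|x_{2N}\|\lesssim1+\max_{t<2N}\|w_t\|$.

(b) The plant error of $\theta_{j+1}$ is $\lesssim Z_j/\sqrt{Ne_j}$, and its cost error is $\lesssim(Z_j+C_j)/\sqrt{Ne_j}$.

The proof is in Appendix C.

### B. Proof of Theorem 2(b)

Complete the last epoch without attack, which can only increase the regret. On the good events of epochs $j-1$ and $j$, the regret of epoch $j$ is $\lesssim e_j+2^j\|\theta_j-\theta\|^2$. By (5) and Cauchy–Schwarz, the bad events contribute a constant in total. Since $\Theta$ is bounded and $\mathbb EZ_j^2/e_j\lesssim2^j/e_j\le e_j$, we obtain
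$$\mathrm{Reg}\lesssim\sum_{2^j\le T}\Big(e_j+\mathbb E\min\{2^j,C_j^2/e_j\}\Big). \tag{6}$$

Choose $e_j=\min\{2^j,\ 2^{j/2}+\psi_G(\alpha2^{j-1})\}$. The function $\psi_G$ is nondecreasing and vanishes below one, so $\sum_je_j\lesssim\sqrt T+W_G(\alpha T)$. For the second terms of (6), divide the epochs into three groups.

- Epochs with $e_j=2^j$ contribute at most $\sum_je_j$.
- Epochs with $\alpha2^{j-1}<G(C)$ contribute at most $4G(C)/\alpha$.
- The others have $e_j\ge C^2/G(C)$. They contribute at most $G(C)$, because $\sum_jC_j^2\le C^2$. ∎

**Remark 2.** Suppose instead that $E$ is known. Then $(D,d,r)$ is read off from the terms of the fit that do not contain $\omega$, with error $\lesssim(Z_j+C_j)/N$. The corruption term in (6) becomes $\min\{2^j,C_j^2/2^j\}\le C_j$, so $e_j=2^{j/2}$ gives regret $O(\sqrt T+C)$ for all $C$. Both the logarithm in Theorem 1 and the exponent $4/3$ are therefore caused by uncertainty about the input weight.

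## VI. Defending Against a Known Budget

Put $L=\log(T/C)$ and $\mu=1/(\sqrt8\,\chi_*)$. Fix a small $\eta<2\beta-1$ with $1/\eta$ an integer. Limits are taken as $T\to\infty$ with $\eta$ fixed, uniformly over $\theta$ and the attack. The letter $\iota$ denotes positive exponents that may change from line to line. The constants in $\kappa$, $\lesssim$ and $O(\eta)$ do not depend on $\eta$.

### A. The Auditing Learner

*Warm-up.* Let $t_1$ be the least power of two above $C\exp(\eta L)$. Run Algorithm 1 until time $t_1$ with $e_j=\min\{2^j,C/\sqrt{\eta L}\}$. By (6), this costs regret at most $\kappa C\sqrt{\eta L}$.

Call the output $\hat\theta=(\hat A,\hat B,\hat c)$. Let $\pi_1=\pi_{\hat\theta}$, and let $E_1$ be the input weight of $\hat c$. Take $f$ from Proposition 1(b) for $\hat\theta$, scaled so that $\mathbb E\|f\|_H^2=1$ under $\hat\theta$.

*Blocks and phases.* Let $t_{i+1}=\lceil(1+\eta)^2t_i\rceil$. Block $i$ is $[t_i,t_{i+1})$ and has length $N_i$. Its first $\lceil(1-\eta)N_i\rceil$ times form the *main part*, and the rest form the *audit part*.

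Group the blocks into $1/\eta$ phases of $\lceil L/2\rceil$ blocks each. They end after time $T$ and before time $O(T\exp(\eta L))$. For the analysis, we extend the run to their end without attack. Our choice of $\eta$ gives
$$\epsilon_i:=\sqrt{C/N_i}\le T^{-\iota},\qquad\sqrt{N_i}\le CT^{-\iota}. \tag{7}$$

*Probing and testing.* To probe with amplitude $\sigma$ in block $i$ is to apply
$$u_t=\pi_i(x_t)+\delta_t,\qquad\delta_t=\sigma z_tf(x_t,\omega_t),$$
with a fresh fair sign $z_t$ and a fresh uniform $\omega_t\in[0,1]$. Put $g_t(S)=2\delta_t'S\pi_i(x_t)$. Then
$$y_t=c(x_t,\pi_i(x_t))+\delta_t'E\delta_t+g_t(E)+\xi_t+a_t. \tag{8}$$
Let $\mathcal S$ be a $1/T$-net, of size polynomial in $T$, of the unit sphere of $\mathbb S^m$. For either part of a block, define the misfit of a candidate input weight $U$ by
$$\Phi(U)=\max_{S\in\mathcal S}\Big|\sum_{t\text{ in the part}}\operatorname{sgn}(g_t(S))\,\big(y_t-g_t(U)\big)\Big|.$$

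**Algorithm 2.** Set $R_1=(1+2\eta)C$. In phase $l=1,\dots,1/\eta$, let
$$L_l=(1-(l-1)\eta)L,\qquad e_l=\frac{\mu\eta R_l}{\sqrt{L_l}},\qquad\lambda_i=2(1-3\eta)\chi_*\sqrt{N_ie_l}.$$
In each block $i$ of the phase, do the following.

1. Probe the main part with amplitude $\sigma_i=\sqrt{e_l/N_i}$.
2. *Audit* if $i$ is the first or last block of the phase, or if $\Phi(E_i)>\eta^5C$ on the main part. In that case, probe the audit part with amplitude $2\eta^{-6}\sigma_i$, and let $E_{i+1}$ minimize the misfit of the audit part.
3. Otherwise, apply $\pi_i$ without probing in the audit part, and let $E_{i+1}$ minimize the misfit of the main part.
4. Fit a quadratic polynomial $\hat q_i(x_t)$ to $y_t$ over the block by least squares. Let $\pi_{i+1}$ be optimal for the plant $(\hat A,\hat B)$ and the cost
$$\hat q_i(x)+u'E_{i+1}u-\pi_i(x)'E_{i+1}\pi_i(x).$$

At the end of the phase, let $E_{\rm end}$ be the latest estimate. Update the estimate of the attacker's remaining budget by
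$$R_{l+1}=R_l-\sum_{i\text{ in phase }l}\big(\lambda_i\|E_{i+1}-E_{\rm end}\|_{\hat\theta}-\eta^5C\big)_+ .$$
As a fallback, switch permanently to $K_0$ if a step is undefined, if $\|x_t\|>T$, or if $\|\pi_i-\pi_1\|>1$.

### B. Analysis of the Blocks

Put $b_i=\lambda_i\|E_{i+1}-E\|_\theta$ and $\Sigma_l=\sum_{i\text{ in phase }l}(b_i-\eta^5C)_+$. The *energy* of a block is the sum of its squared probing amplitudes.

**Lemma 3.** Outside an event whose probability is smaller than every power of $1/T$, the fallback is not used and the following hold.

(a) There are $C_i\ge0$ with $\sum_iC_i\le(1+o(1))C$ such that
$$b_i\le C_i+\min\{C_i,\eta^5C\},\qquad b_i\le(1+\eta)b_{i-1}+3\eta^5C.$$
In the first block of a phase, $b_{i-1}$ is read as zero.

(b) The number of audits is bounded independently of $T$.

(c) For each phase, $|R_l-R_{l+1}-\Sigma_l|\le3\eta^4C$ and $R_{l+1}\ge\eta C$.

(d) The realized regret of block $i\ge2$ is at most
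$$(1+o(1))\big(\text{energy}+N_i\|E_i-E\|_\theta^2\big)+CT^{-\iota}.$$
The same holds for block 1 with $\kappa C\sqrt{\eta L}$ in place of $N_i\|E_i-E\|_\theta^2$.

*Proof.* Each probabilistic bound below fails with superpolynomially small probability, and we use polynomially many of them. We may assume $\max_t\|w_t\|\le\log T$. By Lemma 2,
$$\|\hat\theta-\theta\|^2\lesssim\frac{C\sqrt{\eta L}}{t_1},\qquad\|(\hat A,\hat B)-(A,B)\|=\tilde O(C^{-1/2}),\qquad\|x_{t_1}\|=\tilde O(1). \tag{9}$$
We argue by induction over blocks, with the hypotheses
$$\|\pi_i-\pi_\theta\|\le\epsilon_i\log T,\qquad R_l\ge\eta C. \tag{10}$$
They hold initially by (9). They imply that $e_l$ has order $C/\sqrt L$, so all probing amplitudes in block $i$ are at most $\epsilon_i$. Martingales below are stopped if an earlier bound fails.

*Step 1: averages.* Let $\bar x_t$ be the trajectory of $\pi_\theta$ under the same noise. By (7) and (10), $\|u_t-\pi_\theta(x_t)\|\le T^{-\iota}(1+\|x_t\|)$. Stability of $\pi_\theta$ then gives, for some $\rho<1$,
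$$\|x_t\|=\tilde O(1),\qquad\|x_t-\bar x_t\|=\tilde O(\rho^{t-t_1}+T^{-\iota}).$$

Consider the monomials of degree at most four in $x_t$, the quantity $\|f\|_H^2$, and the quantities $|f'S\pi_i(x_t)|$ for $S\in\mathcal S$. Over either part of the block, their averages are within $T^{-\iota}$ of their stationary means under $\pi_\theta$.

To see this, replace $(x_t,\pi_i)$ by $(\bar x_t,\pi_\theta)$, and integrate out $\omega_t$ by Hoeffding's inequality. After truncation at a polylogarithmic radius, each sum is an $\tilde O(\sqrt{N_i})$-Lipschitz function of the Gaussian noise. Gaussian concentration applies, and the law of $\bar x_t$ converges geometrically. A union bound covers the finitely many choices of $f$.

*Step 2: the misfit.* The first two terms of (8) do not depend on $z_t$, while $\operatorname{sgn}(g_t(S))$ is odd in $z_t$. By Azuma's inequality, in either part,
$$\Phi(E)\le C_i:=\sum_{t\text{ in block }i}|a_t|+\tilde O(\sqrt{N_i}).$$
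There are $O(\log T)$ blocks, so (7) gives $\sum_iC_i\le(1+o(1))C$.

For $U_1\ne U_2$, use the net point nearest to the direction of $U_1-U_2$. Step 1, the choice of $f$, and $\hat\theta\to\theta$ give, in the main part,
$$\Phi(U_1)+\Phi(U_2)\ge(1-o(1))\sum_t|g_t(U_1-U_2)|\ge\lambda_i\|U_1-U_2\|_\theta. \tag{11}$$
In a probed audit part, the same bound holds with $2\eta^{-5}\lambda_i$ in place of $\lambda_i$. In the main part, Cauchy–Schwarz also gives
$$|\Phi(U_1)-\Phi(U_2)|\lesssim\lambda_i\|U_1-U_2\|_\theta. \tag{12}$$

*Step 3: claims (a)–(c).* In an audited block, $\Phi(E_{i+1})\le\Phi(E)\le C_i$ on the audit part. Hence $b_i\le\eta^5C_i$, which implies both inequalities of (a).

In an unaudited block, $\Phi(E_{i+1})\le\min\{C_i,\eta^5C\}$ and $\Phi(E_i)\le\eta^5C$. Apply (11) to the pairs $(E_{i+1},E)$ and $(E_{i+1},E_i)$. Since $\lambda_i/\lambda_{i-1}=1+\eta+o(1)$ within a phase, (a) follows.

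By (12), an audit triggered by the test requires $\eta^5C<C_i+\kappa b_{i-1}$. Since $\sum_i b_i\le2\sum_iC_i$, this proves (b).

The last block of a phase is audited, and $\sum_i\lambda_i\le2\lambda_{\rm last}/\eta$ over the phase. Hence
$$\|E_{\rm end}-E\|_\theta\sum_i\lambda_i\le(2+o(1))\eta^4C.$$
Also $\|\cdot\|_{\hat\theta}=(1+o(1))\|\cdot\|_\theta$. This gives the first claim of (c). By (a), $\sum_l\Sigma_l\le\sum_iC_i$, so
$$R_{l+1}\ge(2\eta-3\eta^3-o(1))\,C\ge\eta C.$$

*Step 4: the policy.* The Gram matrix in step 4 of the algorithm has least eigenvalue $\gtrsim N_i$, by Step 1. In (8), the terms $g_t(E)$ and $\xi_t$ are martingale differences. Thus $\hat q_i$ estimates $c(x,\pi_i(x))$ with error
$$\tilde O\big(\epsilon_i^2+N_i^{-1/2}+C/N_i\big)=\tilde O(\epsilon_i^2).$$
By (a), $U=E_{i+1}-E$ has norm $O(L^{1/4}\epsilon_i)$. By (10), the cost used in the update is therefore $c+\Delta_U+\tilde O(\epsilon_i^2)$. By (7) and (9), the plant error is at most $T^{-\iota}\epsilon_i$. Lemma 1 now gives
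$$\pi_{i+1}=\pi_\theta-H^{-1}U\pi_\theta+O(T^{-\iota}\epsilon_i). \tag{13}$$
This closes the induction (10).

Finally, expand $\sum_t\|\delta_t+(\pi_i-\pi_\theta)(x_t)\|_H^2$ over the block. The cross term is a martingale of size $\tilde O(\sqrt{N_i}\,\epsilon_i^2)\le CT^{-\iota}$. Step 1 and (13) evaluate the two squares, with (9) replacing (13) in block 1. This proves (d). ∎

### C. Proof of the Upper Bound in Theorem 1

By (5) and the fallback rule, the realized regret has a second moment polynomial in $T$. So the exceptional event of Lemma 3 contributes $o(1)$, and we work outside it.

*Estimation errors.* Fix a phase and put $b_i^+=(b_i-\eta^5C)_+$. Whenever $b_i\ge\eta^3C$, we have $b_i\le(1+O(\eta))b_i^+$. Lemma 3(a) leaves two cases.

- If $b_{i-1}<\eta^3C$, then $b_i\le2\eta^3C$.
- Otherwise, $b_i\le b_{i-1}+\eta(1+O(\eta))\,b_{i-1}^+$.

By induction within the phase,
$$b_i\le2\eta^3C+\eta(1+O(\eta))\sum_{j<i}b_j^+.$$
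Multiply by $b_i$ when $b_i\ge\eta^3C$, and use $b_i^2\le\eta^3Cb_i$ otherwise. Summing over the phase gives
$$\sum_ib_i^2\le(1+O(\eta))\,\frac{\eta\Sigma_l^2}2+2\eta^3C\sum_ib_i. \tag{14}$$
The leading term is the value produced by a constant lie. The audits thus remove any advantage from varying the lie over time.

By the definitions of $\lambda_i$, $e_l$ and $\mu$,
$$N_{i+1}\|E_{i+1}-E\|_\theta^2=(1+O(\eta))\,\frac{2\mu\sqrt{L_l}}{\eta R_l}\,b_i^2.$$
Lemma 3(c) gives $R_l\ge\eta C$ and $\Sigma_l\le R_l-R_{l+1}+3\eta^4C\le R_l$. Also $\sum_ib_i\le3C$ over all phases. By (14), the estimation errors cost at most
$$(1+O(\eta))\,\mu\sum_l(R_l-R_{l+1})\sqrt{L_l}+O(\eta)\,C\sqrt L.$$

*Probing.* By Lemma 3(b), all audits together have energy $O(C/\sqrt L)$. With $L_{1/\eta+1}=0$, the main parts of phase $l$ have energy at most
$$\lceil L/2\rceil\,e_l\le(1+o(1))\,\mu R_l\big(\sqrt{L_l}-\sqrt{L_{l+1}}\big).$$

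*Total.* The $R_l$ are nonincreasing and positive, and $\sqrt{L_l}-\sqrt{L_{l+1}}\le\sqrt{\eta L}$. Telescoping gives
$$\begin{aligned}
&\sum_l\Big[R_l\big(\sqrt{L_l}-\sqrt{L_{l+1}}\big)+(R_l-R_{l+1})\sqrt{L_l}\Big]\\
&\qquad=R_1\sqrt L+\sum_l(R_l-R_{l+1})\big(\sqrt{L_l}-\sqrt{L_{l+1}}\big)\le(1+\sqrt\eta)R_1\sqrt L.
\end{aligned}$$
Adding the warm-up and block 1, we obtain $F(C)\le(\mu+\kappa\sqrt\eta+o(1))\,C\sqrt L$. Since $\eta$ can be taken arbitrarily small, this matches the bound of Section IV-C and proves Theorem 1. ∎

## VII. Conclusion

We have found the asymptotic value of the cost manipulation game for LQG learning. No learner can hold the damage to a constant multiple of the falsification, even when it knows the budget and the plant. The optimal ratio is $\chi_*^{-1}\sqrt{\log(T/C)/8}$, and it is attained without knowledge of the plant. For an unknown budget, one integral inequality governs the attainable guarantees.

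The sharp constant is asymptotic, and we have not optimized the lower-order terms or the running time of Algorithm 2. Two questions remain open: the exact regret for budgets of order $\sqrt T$ or less, where statistical error also matters, and the best constant in Theorem 2.

## Appendix

### A. Proof of Lemma 1

Put $A_c=A+BK_\theta$. The derivative of the Riccati equation with respect to $P$ is $X\mapsto X-\gamma A_c'XA_c$. This map and $I-\gamma A_c'$ are invertible, so the implicit function theorem gives smoothness.

The function $V(x)=x'Px+h'x$ satisfies
$$V(x)+\text{const}=\min_u\,[c(x,u)+\gamma V(Ax+Bu)].$$
Differentiate along $c+\epsilon\Delta_S$ at $\epsilon=0$. Since $\Delta_S(x,\pi_\theta(x))=0$, the envelope theorem gives
$$\dot V(x)+\text{const}=\gamma\dot V(A_cx+Bk_\theta).$$
Comparing quadratic terms gives $\dot P=0$, and then comparing linear terms gives $\dot h=0$. Differentiating the first-order condition in $u$ now yields $H\dot\pi+S\pi_\theta=0$. Taylor's theorem and compactness finish the proof. ∎

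### B. Proof of Proposition 1

(a) We use Fan's minimax theorem [16] in the following form. If a real function on a product of two convex sets is affine in each variable, and is continuous in one variable whose domain is compact, then minimization over that variable and the supremum over the other can be exchanged.

Apply this to $\int\mathbb E|\delta'Sv|\,d\nu$, as a function of $\nu$ and of the joint law of $(x,\delta)$. For fixed $\nu$, the integral is at most
$$\mathbb E[\|\delta\|_H\,\phi_\nu(x)]\le(\mathbb E\phi_\nu^2)^{1/2}.$$
Equality holds when $\delta$ points in a maximizing direction and has length proportional to $\phi_\nu(x)$.

(b) Every probe can be represented as $f(x,\omega)$ with $f\in L^2$, and smooth compactly supported functions are dense in $L^2$. So $\chi(\theta)$ is the supremum, over nonzero smooth compactly supported $f$, of
$$\min_{\|S\|_\theta=1}\mathbb E|f'Sv|\big/(\mathbb E\|f\|_H^2)^{1/2}.$$
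Each such ratio is continuous in $\theta$. This gives lower semicontinuity. Since $\chi_*>0$ by (c), compactness of $\Theta$ also gives the finite family.

In (a), we may place $\nu$ on a fixed sphere and replace $S$ by $S/\|S\|_\theta$. Then $\chi$ is an infimum of continuous functions, so it is upper semicontinuous.

(c) Change input coordinates so that $H=I$ and $\mathbb Evv'$ is diagonal. Cauchy–Schwarz gives $\chi\le1$. For $m=1$, a probe proportional to $v$ gives equality.

For the general lower bound, take $\delta\sim\mathcal N(0,I/m)$ independent of $x$. Then $\mathbb E|\delta'Sv|\ge0.797\,m^{-1/2}\,\mathbb E\|Sv\|$. Since $Sv$ is Gaussian, $\mathbb E\|Sv\|^4\le3(\mathbb E\|Sv\|^2)^2$. Hölder's inequality then gives $\mathbb E\|Sv\|\ge\|S\|_\theta/\sqrt3$.

For the upper bound, let $S$ have independent fair signs on and above the diagonal. Every realization has $\|S\|_\theta^2=m\,\mathbb E\|v\|^2$, while $\mathbb E_S(\delta'Sv)^2\le2\|\delta\|^2\|v\|^2$. So for every probe, the average of $\mathbb E|\delta'Sv|/\|S\|_\theta$ over $S$ is at most $\sqrt{2/m}$. ∎

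### C. Proof of Lemma 2

Constants may depend on $M$ unless stated otherwise. The probabilistic claims are trivial for bounded $N$, so in proving them we take $N$ large.

*Energy.* In an epoch of length $N$, the sum of $\|x_t\|^2$ over all normal times but the last is at most $MN$. At the last normal time $t$, we have $\|x_{t-1}\|^2\le MN$, and hence $\|x_t\|^2\lesssim N+\|w_{t-1}\|^2$. Moreover,
$$\|u_t-K_0x_t\|\lesssim1+\|x_t\|\,\mathbf 1\{t\text{ is normal}\}.$$
Summing over epochs and using the finite $\ell_2$ gain of $A+BK_0$ proves (5). Outside an event of probability $\exp(-N/\kappa)$, we have $\sum_{t<2N}\|w_t\|^2\le4nN$. We assume this from now on.

*Excitation.* By (5), at least $N/2$ times of the epoch have $\|x_{t-1}\|\le\kappa$. One of the two modes contains at least $N/4$ of them. At such a time, condition on the history just before $w_{t-1}$ is drawn. The mode is already determined, and $(x_t,\omega_t)$ has a density bounded below on $\{\|x\|\le1\}\times[-1,1]^m$. So the conditional mean of $\zeta_t\zeta_t'$ is at least $I/\kappa$.

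The $\zeta_t$ are bounded. By Azuma's inequality applied to both modes, the selected Gram matrix has least eigenvalue $\gtrsim N$, outside an event of probability $\kappa\exp(-N/\kappa)$.

*Regression.* Let $Z_j$ be the sum over both modes of $\|\sum\zeta_tw_t'\|+\|\sum\zeta_t\xi_t\|$. These are martingales with sub-Gaussian increments, which gives the stated tail. The two fits have errors $\lesssim Z_j/N$ and $\lesssim(Z_j+C_j)/N$. Step 4 of Algorithm 1 at most doubles them.

Write the selected base policy as $Kx+k$. The first polynomial has coefficients $\sigma B$ and $A+BK$. Since $N\sigma=\sqrt{Ne_j}$ and $\sigma\le1$, the plant bound in (b) follows in either mode.

In the second polynomial, the terms bilinear in $(\omega,x)$ have coefficient $2\sigma EK$. The terms free of $\omega$ have coefficients $D+K'EK$, $d+2K'Ek$ and $r+k'Ek$. In the normal mode, $K=K_{\theta_j}$ has a uniformly bounded right inverse, so the cost bound follows. It remains to show that all times are normal.

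*Stability.* The optimal closed-loop matrices over $\Theta$ form a compact set of Schur matrices. So there are constants $\kappa_1$ and $\rho<1$ such that $\|(A+BK_{\theta_j})^s\|\le\kappa_1\rho^s$ for all $s$ whenever the plant error of $\theta_j$ is below a fixed threshold. This holds whatever the cost error, and we may take the same constants for $K_0$.

By the plant bound and $e_j\ge2^{j/2}$, both $\theta_{j-1}$ and $\theta_j$ meet the threshold outside an event of probability $\kappa\exp(-\sqrt N/\kappa)$. The gain changes at most three times in $[N/2,2N)$. Hence, for $N/2\le t\le2N$,
$$\|x_t\|\le\kappa_2\Big(\rho^{t-N/2}\|x_{N/2}\|+\sum_{s<t}\rho^{t-1-s}(1+\|w_s\|)\Big),$$
where $\kappa_2$ does not depend on $M$. By (5), the first term is exponentially small for $t\ge N-1$. This gives the bound on $x_{2N}$. It also gives $\sum_{t=N-1}^{2N}\|x_t\|^2\le\kappa_3N$ with $\kappa_3$ independent of $M$. Choosing $M=\kappa_3$ makes every time of the epoch normal. ∎
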